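# ON FRÉCHET SUBDIFFERENTIALS OF COMPOSITE FUNCTIONS WITH A CONTINUOUS INNER MAPPING

Claude

*Autonomous unpublished manuscript*

We characterise the continuous mappings $G$ between finite dimensional spaces for which the scalarised chain rule for $f+g\circ G$, with a varying multiplier, holds for all lower semicontinuous $f$ and all locally Lipschitz $g$. They are those which never send a continuous adapted process of finite variation to a semimartingale with a nonzero martingale part. A discrete form of this condition is sufficient for mappings from any Banach space into a Hilbert space. In $n\ge2$ variables, the rule holds for all continuous mappings of Sobolev class $W^{k,p}$ if and only if $(2k-1)p\ge 2n-1$.

## 1. INTRODUCTION

Jourani and Thibault [9] observed that Kuhn-Tucker multipliers for a metrically regular programming problem can be obtained from an inclusion of the type

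$$\partial(g\circ G)(x_0)\subset\bigcup_{y^*\in\partial g(G(x_0))}\partial(y^*\circ G)(x_0).\tag{1}$$

Its merit is that only linear combinations of the components of $G$ occur on the right. Versions of (1) are due to Ioffe [7, 8] and to Jourani and Thibault [10]. The note [11], which is our starting point, proves it for limiting Fréchet subdifferentials and compactly Lipschitzian mappings on reflexive spaces. Mordukhovich and Shao [15] treat Asplund spaces. These results, like the recent directional version in [13], require $G$ to be at least locally Lipschitz. The published rules for continuous $G$ that we know either use normals to the graph of $G$ (see [14]) or differentiate its components separately at different points (see [3]).

Without Lipschitz continuity the multiplier must be allowed to move. Indeed, (1) fails at zero for $G(x)=(|x|^{1/2},-|x|)$ and $g(s,t)=s^2+t$, the two sides being $\{0\}$ and $\{-1,1\}$. We therefore study the formula

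$$\partial_F(f+g\circ G)(x_0)\subset\bigcup_{y^*\in\partial_F g(G(x_0))}\overline\partial(f+y^*\circ G)(x_0),\tag{2}$$

where the bar indicates that $y^*$, as well as $x_0$, varies in the limiting process. The lower semicontinuous term $f$ carries the objective and any abstract constraint. For $f=0$ and a compactly Lipschitzian mapping on a reflexive space, (2) reduces to (1).

Our main result, Theorem 5, determines all continuous mappings between finite dimensional spaces which satisfy (2) for every $f$ and $g$. The only obstruction is the second order term in Itô's formula: (2) can fail exactly when $G$ turns some random motion of finite length into a semimartingale with a Brownian part. The sufficiency half (Theorem 3) holds on every Banach space, for mappings into a Hilbert space. We then show that, for $n\ge 2$, all continuous $W^{k,p}$ mappings of $n$ variables satisfy (2) if and only if $(2k-1)p\ge2n-1$. For $k=1$ and $p<2n-1$ the formula fails even with $f=0$ and $g$ a convex quadratic polynomial.

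Several tools are borrowed. Lemma 2 follows Burkholder's method [5] of encoding a martingale inequality in a single function. The converse uses relaxed upper limits as in Barles and Souganidis [2]. Lemma 7 is related to the Luzin-type results of [4]. Lemma 8 combines a self-similar construction in the manner of Whitney [17] with Knight's description [12] of Brownian motion by nested random walks.

## 2. SUBDIFFERENTIAL FORMULAE FOR NON-DIFFUSIVE MAPPINGS

Throughout, $X$ is a Banach space, $Y$ is a Hilbert space identified with its dual, and $\Psi_C$ is the indicator function of a set $C$. Let $f$ take values in $\mathbb R\cup\{+\infty\}$ and let $\varepsilon>0$. We write $x^*\in\delta_F^\varepsilon f(x)$ when $f(x)$ is finite and $x$ is a local minimum of $f-x^*+\varepsilon\|\cdot-x\|$. The limiting Fréchet subdifferential $\partial_Ff(x_0)$ consists of the $w^*$-limits of sequences $x_j^*\in\delta_F^{\varepsilon_j}f(x_j)$ with

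$$\varepsilon_j\to0,\qquad x_j\to x_0,\qquad f(x_j)\to f(x_0).$$

For a continuous mapping $G$, the set $\overline\partial(f+y^*\circ G)(x_0)$ is defined in the same way from sequences

$$x_j^*\in\delta_F^{\varepsilon_j}(f+y_j^*\circ G)(x_j),\qquad y_j^*\to y^*\ \text{weakly}.$$

It depends on $f$, $G$ and $y^*$ separately. It equals $\partial_F(f+y^*\circ G)(x_0)$ if $G$ is Lipschitz and $Y$ is finite dimensional. The same is true if $f=0$, $X$ is reflexive and $G$ is compactly Lipschitzian at $x_0$, by the last step in the proof of [11, Theorem 3].

The only result needed in this section is Ekeland's principle.

**THEOREM 1.** [6] *Let $\Theta$ be lower semicontinuous and bounded below on a complete metric space, let $\Theta(z_0)$ be finite and let $\varepsilon>0$. Then some point $z$ with $\Theta(z)\le\Theta(z_0)$ minimises $\Theta+\varepsilon d(\cdot,z)$.*

Let $K\subset X$, let $G:K\to Y$ be continuous and put $\rho(x,u)=\|u-x\|+\|G(u)-G(x)\|$. A *walk* in $K$ is a sequence $\xi=(\xi_0,\dots,\xi_N)$ of $K$-valued random variables on a finite probability space, adapted to a filtration $(\mathcal F_i)$ with $\mathcal F_0$ trivial. Its *mesh* is the largest value taken by $\rho(\xi_i,\xi_{i+1})$. Writing $\mathbb E_i$ for expectation given $\mathcal F_i$ and $\Delta_i=G(\xi_{i+1})-G(\xi_i)$, we set

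$$Q(\xi)=\mathbb E\sum_i\|\Delta_i\|^2,\qquad L(\xi)=\mathbb E\sum_i\big(\|\xi_{i+1}-\xi_i\|+\|\mathbb E_i\Delta_i\|\big).$$

Thus $Q$ measures the quadratic variation of the image of the walk. The quantity $L$ adds the length of the walk to the total drift of its image.

We call $G$ *non-diffusive on $K$* if for each $\varepsilon>0$ there is $\eta>0$ such that

$$Q(\xi)\le\varepsilon\,(1+L(\xi))\quad\text{for every walk }\xi\text{ in }K\text{ of mesh at most }\eta.\tag{3}$$

Otherwise $G$ is *diffusive on $K$*. A mapping with Lipschitz constant $\kappa$ is non-diffusive, since $Q\le\kappa\eta L$. The definition has the following deterministic form.

**LEMMA 2.** *The mapping $G$ is non-diffusive on $K$ if and only if for each $\varepsilon>0$ there are $\eta>0$ and a continuous function $V:K\to[0,\varepsilon]$ with the following property. For each $x\in K$ there is $v^*\in Y$ with $\|v^*\|\le\varepsilon$ such that*

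$$V(u)-V(x)+\|G(u)-G(x)\|^2\le\langle v^*,G(u)-G(x)\rangle+\varepsilon\|u-x\|\tag{4}$$

*for all $u\in K$ with $\rho(x,u)\le\eta$.*

**PROOF:** If (4) holds, apply it to each step of a walk, take conditional expectations and add. This gives (3).

Conversely, assume (3). Let $V(x)$ be the supremum of $Q-\varepsilon L$ over the walks of mesh at most $\eta$ which start at $x$. Then $0\le V\le\varepsilon$. Fix $x$ and, for $u\in K$ with $\rho(x,u)\le\eta$, put

$$\Delta(u)=G(u)-G(x),\qquad a(u)=V(u)-V(x)+\|\Delta(u)\|^2-\varepsilon\|u-x\|.$$

Let $\mu$ be a finitely supported probability measure on these points. Take a first step from $x$ with law $\mu$, and continue from each point reached by a nearly optimal walk. (Constant steps may be added to equalise the numbers of steps.) This shows that

$$\int a\,d\mu\le\varepsilon\Big\|\int\Delta\,d\mu\Big\|.$$

Dirac measures give $V(u)-V(x)\le\varepsilon\rho(x,u)$, so by symmetry $V$ is continuous.

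The displayed inequality also says that the convex hull of the points $(\Delta(u),a(u))$ misses the open convex cone $\{(z,t):t>\varepsilon\|z\|\}$. Separating the two sets, we obtain $v^*$ with $\|v^*\|\le\varepsilon$ and $a(u)\le\langle v^*,\Delta(u)\rangle$ for all these $u$. This is (4). □

The function $V$ absorbs the error made in linearising a quadratic penalty. It thus plays the part which the Lipschitz constant of $G$ plays in [11].

**THEOREM 3.** *Let $X$ be a Banach space, $Y$ a Hilbert space, and $G$ a $Y$-valued mapping which is continuous and non-diffusive on a neighbourhood $K$ of $x_0\in X$. Let $f$ be lower semicontinuous and finite at $x_0$, and let $g$ be Lipschitz around $G(x_0)$. Then (2) holds.*

**PROOF:** The statement is local, so we may suppose that $g$ is Lipschitz on $Y$, with constant $\kappa$. Put $F=f+g\circ G$. Let $x$ be interior to $K$ and let $x^*\in\delta_F^\varepsilon F(x)$. We shall find $u\in X$ and $c,y^*,z^*\in Y$ such that

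$$z^*\in\delta_F^{2\varepsilon}g(c),\qquad x^*\in\delta_F^{4\varepsilon}(f+y^*\circ G)(u),\tag{5}$$

and such that $\|u-x\|$, $|f(u)-f(x)|$, $\|c-G(x)\|$ and $\|y^*-z^*\|$ are at most $\varepsilon$.

Choose a closed ball $B\subset K$ centred at $x$ on which $x$ minimises $F-x^*+\varepsilon\|\cdot-x\|$. For $A>0$ let $V$ be given by Lemma 2 with $A^{-2}$ in place of $\varepsilon$. Define on $B\times Y$

$$\Theta(u,c)=f(u)-\langle x^*,u-x\rangle+2\varepsilon\|u-x\|+g(c)+A\|G(u)-c\|^2+AV(u).$$

Then $\Theta(x,G(x))\le F(x)+1/A$, and the Lipschitz property of $g$ gives

$$\Theta(u,c)\ge F(x)+\varepsilon\|u-x\|+\frac A2\|G(u)-c\|^2-\frac{\kappa^2}{2A}.$$

By Theorem 1 there is a pair $(u,c)$ with $\Theta(u,c)\le F(x)+1/A$ which minimises

$$(u',c')\mapsto\Theta(u',c')+\varepsilon\|u'-u\|+\varepsilon\|c'-c\|.$$

As $A\to\infty$, the lower bound forces $u\to x$ and $c\to G(x)$. The upper bound then gives $\limsup f(u)\le f(x)$, so $f(u)\to f(x)$. Fix $A\ge1/\varepsilon$ so large that $u$ is interior to $B$ and the first three required estimates hold. Put $z^*=2A(G(u)-c)$.

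Minimality in $c'$ reads

$$g(c')-g(c)\ge\langle z^*,c'-c\rangle-A\|c'-c\|^2-\varepsilon\|c'-c\|,$$

whence $z^*\in\delta_F^{2\varepsilon}g(c)$. With $\Delta=G(u')-G(u)$, minimality in $u'$ gives

$$\langle x^*,u'-u\rangle\le f(u')-f(u)+\langle z^*,\Delta\rangle+A\big(\|\Delta\|^2+V(u')-V(u)\big)+3\varepsilon\|u'-u\|.$$

Let $v^*$ be the vector associated with $u$ in Lemma 2. For $u'$ near $u$ the term containing $V$ is at most $\langle Av^*,\Delta\rangle+\varepsilon\|u'-u\|$. So (5) holds with $y^*=z^*+Av^*$, and $\|y^*-z^*\|\le1/A\le\varepsilon$.

Now apply this to each term of a sequence $x_j^*\in\delta_F^{\varepsilon_j}F(x_j)$ defining an element of $\partial_FF(x_0)$. Since $\|z_j^*\|\le\kappa+2\varepsilon_j$, a subsequence of $(z_j^*)$ converges weakly, and its limit belongs to $\partial_Fg(G(x_0))$. The corresponding $y_j^*$ have the same weak limit, and (2) follows. □

**COROLLARY 4.** *Let $G$ be as in Theorem 3, let $C\subset X$ and $D\subset Y$ be closed, and let $f$ have Lipschitz constant $\kappa$ around $x_0$. Suppose that $x_0$ is a local minimum of $f$ on $C\cap G^{-1}(D)$ and that, for some $a>0$,*

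$$d(x,C\cap G^{-1}(D))\le a\,d(G(x),D)\quad\text{for all }x\in C\text{ near }x_0.$$

*Then $0\in\overline\partial(f+\Psi_C+y^*\circ G)(x_0)$ for some $y^*\in\kappa a\,\partial_Fd(\cdot,D)(G(x_0))$.*

**PROOF:** By exact penalisation, $x_0$ is a local minimum of $f+\Psi_C+\kappa a\,d(G(\cdot),D)$. Apply Theorem 3. □

## 3. THE CHARACTERISATION IN FINITE DIMENSIONS

Processes in continuous time will be indexed by $[0,1]$ and defined on arbitrary filtered probability spaces satisfying the usual conditions. A continuous semimartingale has a unique decomposition $Z_t=Z_0+M_t+b_t$. Here $M$ is a continuous local martingale, $b$ is a continuous adapted process of finite variation, and $M_0=b_0=0$ (see [16]). We call $M$ the martingale part of $Z$.

**THEOREM 5.** *Let $U\subset\mathbb R^n$ be open and let $G:U\to\mathbb R^m$ be continuous. The following are equivalent.*

- (a) *$G$ is non-diffusive on every compact subset of $U$.*
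- (b) *Formula (2) holds for every lower semicontinuous $f$, every locally Lipschitz $g$ and every $x_0\in U$ at which $f$ is finite.*
- (c) *Statement (b) holds for the single function $g=\|\cdot\|^2$.*
- (d) *If $(\xi_t)$ is a continuous adapted process of finite variation in $U$ and $G(\xi_t)$ is a semimartingale, then the martingale part of $G(\xi_t)$ is zero.*

**PROOF:** Theorem 3 shows that (a) implies (b), and (c) is a special case of (b). If (a) fails, there are a compact set $K\subset U$, a number $\sigma>0$ and walks $\xi^j$ in $K$, of mesh at most $1/j$, such that

$$Q(\xi^j)>\sigma(1+L(\xi^j)).\tag{6}$$

**(c) implies (a).** Assume (6), and let $N_j$ be the number of steps of $\xi^j$. For $x\in K$ let $V_j(x)$ be the supremum of $Q-\sigma L$ over the walks in $K$ which start at $x$, have mesh at most $1/j$ and have at most $N_j$ steps. The number $s_j=\sup_KV_j$ is finite and exceeds $\sigma$. Put

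$$W(x)=\limsup_{j\to\infty,\ u\to x}\big(V_j(u)-s_j\big)\in[-\infty,0],$$

where $u\in K$ and $u=x$ is allowed. The function $W$ is upper semicontinuous, and by compactness it vanishes at some $x_0\in K$.

Let $f=-W-\|G\|^2$ on $K$ and $f=+\infty$ elsewhere. Then $f$ is lower semicontinuous and $x_0$ minimises $f+\|G\|^2$. By (c), $0\in\overline\partial(f+y_0^*\circ G)(x_0)$ with $y_0^*=2G(x_0)$. Hence there are $x\in K$ and $y^*$ with

$$W(x)>-\sigma,\qquad\|y^*-2G(x)\|<\sigma,\qquad0\in\delta_F^{\sigma/2}(f+y^*\circ G)(x).$$

Define the continuous function

$$\psi(u)=W(x)+\|G(x)\|^2-\|G(u)\|^2+\langle y^*,G(u)-G(x)\rangle+\sigma\|u-x\|.$$

We can choose $r>0$ and $0<\gamma\le\sigma r/4$ so that, for $u\in K$ with $\|u-x\|\le2r$,

$$W(u)\le\psi(u)-\tfrac\sigma2\|u-x\|,\qquad\|y^*-2G(u)\|\le\sigma,\qquad\psi(u)\ge\gamma-\sigma.$$

On the compact set $K'=\{u\in K:r\le\|u-x\|\le2r\}$ we have $W\le\psi-2\gamma$. By the definition of $W$, it follows that $V_j\le s_j+\psi-\gamma$ on $K'$ for all large $j$. Fix such a $j$ with $1/j\le r$.

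Let $u\in K$ with $\|u-x\|<r$, and take a walk $\xi$ admitted in the definition of $V_j(u)$. Let $\tau$ be the first index with $\xi_\tau\in K'$, or the last index if there is none. For $i<\tau$ we have $\|\xi_i-x\|<r$, and

$$\psi(\xi_{i+1})-\psi(\xi_i)\le-\|\Delta_i\|^2+\langle y^*-2G(\xi_i),\Delta_i\rangle+\sigma\|\xi_{i+1}-\xi_i\|.$$

Taking conditional expectations, we see that the steps before $\tau$ contribute at most $\psi(u)-\mathbb E\psi(\xi_\tau)$ to $Q-\sigma L$. Given $\mathcal F_\tau$, the remaining steps contribute at most $V_j(\xi_\tau)$ if $\xi_\tau\in K'$, and nothing otherwise. In both cases their contribution is at most $s_j+\psi(\xi_\tau)-\gamma$.

Therefore $V_j(u)-s_j\le\psi(u)-\gamma$ for all large $j$ and all $u\in K$ with $\|u-x\|<r$. This gives $W(x)\le\psi(x)-\gamma=W(x)-\gamma$, a contradiction.

**(a) implies (d).** Write $G(\xi_t)=G(\xi_0)+M_t+b_t$. By localisation we may suppose that $\xi$ stays in a compact set $K\subset U$, and that $\|M\|$ and the variations of $\xi$ and $b$ are bounded by a constant $R$. Given $\varepsilon>0$, take $V$ and $\eta\le\varepsilon$ from Lemma 2. Put $\tau_0=0$ and let $\tau_{i+1}$ be the first time $t\ge\tau_i$ at which

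$$\rho(\xi_{\tau_i},\xi_t)+\|b_t-b_{\tau_i}\|=\eta,$$

or $1$ if there is none. Almost surely $\tau_i=1$ eventually.

Integrate (4), with $x=\xi_{\tau_i}$, against the conditional law of $\xi_{\tau_{i+1}}$ given $\mathcal F_{\tau_i}$, and add over $i$. The increments of $M$ have conditional mean zero, so

$$\mathbb E\sum_i\|G(\xi_{\tau_{i+1}})-G(\xi_{\tau_i})\|^2\le\varepsilon(1+2R).$$

The squared increments of $b$ add up to at most $\eta R$. Hence

$$\mathbb E\|M_1\|^2=\mathbb E\sum_i\|M_{\tau_{i+1}}-M_{\tau_i}\|^2\le2\varepsilon(1+3R).$$

As $\varepsilon$ is arbitrary, $M=0$.

**(d) implies (a).** Assume (6). Consider $\xi=\xi^j$ with $j\ge3$, and give its $i$th step the duration

$$c_i=\|\xi_{i+1}-\xi_i\|+\|\mathbb E_i\Delta_i\|+\|\Delta_i\|^2\le3/j.$$

Cut the walk into consecutive blocks, ending each block as soon as its duration reaches $1$ or the walk ends. The expected number of blocks is at most $1+L+Q$. So for some block, conditioned on some atom of the past at its beginning, the expectation of $\sum\|\Delta_i\|^2$ is at least

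$$\frac Q{1+L+Q}\ge\sigma':=\frac\sigma{1+\sigma}.$$

Replacing $\xi$ by this block, we may suppose that $\sum c_i\le2$ everywhere and $Q(\xi)\ge\sigma'$.

Put $b_i=\sum_{l<i}\mathbb E_l\Delta_l$. Then $M_i=G(\xi_i)-G(\xi_0)-b_i$ is a martingale, and

$$\mathbb E\|M_N\|^2=Q(\xi)-\mathbb E\sum_i\|\mathbb E_i\Delta_i\|^2\ge\sigma'-2/j.$$

For rational $t\in[0,1]$ let $\tau(t)$ be the first index $i$ with $\sum_{l<i}c_l\ge3t$, or $N$ if there is none. These are stopping times, with $\tau(0)=0$ and $\tau(1)=N$. The process $(\xi_{\tau(t)},b_{\tau(t)})$ takes values in the compact set $K\times\{\|b\|\le2\}$. Its increment between times $s$ and $t$ has norm at most $3|t-s|+3/j$.

Along a subsequence of $j$, the laws of these processes converge on the countable product of copies of that compact set. The limit has Lipschitz paths, so it extends to a Lipschitz process $(\xi_t,b_t)$ on $[0,1]$. Put $M_t=G(\xi_t)-G(\xi_0)-b_t$.

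Let $s<t$ be rational, and let $\chi$ be a continuous function of finitely many values of $(\xi,b)$ at rational times up to $s$. The identity $\mathbb E[(M_t-M_s)\chi]=0$ holds for the approximating processes by optional stopping. It passes to the limit because $G$ is continuous on $K$. Likewise $\mathbb E\|M_1\|^2\ge\sigma'$. By continuity of paths, $M$ is a nonzero bounded martingale for the augmented filtration of $(\xi,b)$. This contradicts (d). □

Condition (d) can be checked piece by piece, with no uniformity between the pieces.

**COROLLARY 6.** *Let $U\subset\mathbb R^n$ be open and $G:U\to\mathbb R^m$ continuous. Suppose that for each component $h$ of $G$ the set $U$ is covered by Borel sets $E_0,E_1,E_2,\dots$ such that $h(E_0)$ has measure zero and, for $i\ge1$ and $x\in E_i$,*

$$h(u)-h(x)=o(\|u-x\|^{1/2})\quad\text{as }u\to x\text{ in }E_i.$$

*Then $G$ has the properties of Theorem 5.*

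**PROOF:** Let $\xi$ be as in (d), and write $h(\xi_t)=h(\xi_0)+M_t+b_t$. We use two facts from [16, Chapters V and VI]. First, after enlarging the probability space, $M_t=B_{\langle M\rangle_t}$ for a Brownian motion $B$. Second, by the occupation times formula, the measure $d\langle M\rangle_t$ almost surely vanishes on the set of times at which $h(\xi_t)$ lies in a given null set.

For $0\le s<\langle M\rangle_1$ put $t(s)=\inf\{t:\langle M\rangle_t>s\}$, so that

$$B_s=h(\xi_{t(s)})-h(\xi_0)-b_{t(s)}.$$

The functions $\xi_{t(\cdot)}$ and $b_{t(\cdot)}$ have bounded variation, so they are differentiable almost everywhere. Also $\xi_{t(s)}\notin E_0$ for almost every $s$. Thus almost every $s<\langle M\rangle_1$ belongs to, and is a density point of, one of the sets $\{s':\xi_{t(s')}\in E_i\}$ with $i\ge1$. Along this set $B_{s'}-B_s=o(|s'-s|^{1/2})$, and therefore

$$I_r(s):=\frac1r\,\big|\{v\in(0,r):|B_{s+v}-B_s|>\sqrt v\}\big|\to0\quad\text{as }r\downarrow0.$$

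For fixed $s$, however, the law of $I_r(s)$ does not depend on $r$. Moreover $I_1(s)>0$ almost surely, by the law of the iterated logarithm. By Fatou's lemma, the probability that $I_r(s)\to0$ is at most $\mathbb P(I_1(s)<a)$ for every $a>0$, and so is zero. Fubini's theorem now gives $\langle M\rangle_1=0$ almost surely, that is, $M=0$. □

This covers, for instance, every continuous semialgebraic mapping, and every continuous mapping which is Lipschitz on each member of a countable closed cover of $U$.

## 4. SUBDIFFERENTIAL FORMULAE FOR SOBOLEV MAPPINGS

In this section $n\ge2$ and $k\ge1$ are integers and $1\le p<\infty$.

**LEMMA 7.** *Let $(2k-1)p\ge2n-1$, let $U\subset\mathbb R^n$ be open and let $h\in W^{k,p}_{\rm loc}(U)$ be continuous. Let $E_0$ be the set of points $x$ at which $h(u)-h(x)$ is not $o(\|u-x\|^{1/2})$. Then $h(E_0)$ has measure zero.*

**PROOF:** Lowering $k$ and then $p$, we may suppose that $k\le n$ and $(2k-1)p=2n-1$. The number $\alpha=k-n/p$ then satisfies $(1-2\alpha)p=1$. So either $\alpha>0$, or $p=1$ and $k=n$. In both cases $W^{k,p}$ of a ball embeds in $L^\infty$ [1, Theorem 4.12].

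Put $d\mu=|\nabla^kh|^p\,dx$. By the Poincaré inequality and scaling, for each closed ball $B(x,r)\subset U$ there is a polynomial $\Pi$ of degree less than $k$ with

$$\sup_{B(x,r)}|h-\Pi|\le Ce(r),\qquad e(r):=r^\alpha\mu(B(x,r))^{1/p}.$$

Let $\omega(r)$ be the oscillation of $h$ on $B(x,r)$. For $0<\theta<1$, the oscillation of $\Pi$ on $B(x,\theta r)$ is at most $C\theta$ times its oscillation on $B(x,r)$. Hence $\omega(\theta r)\le C\theta\,\omega(r)+Ce(r)$, with $C$ depending only on $n$ and $k$. Fix $\theta$ with $C\sqrt\theta\le1/4$. Then $a(r)=\omega(r)/\sqrt r$ satisfies

$$a(\theta r)\le\tfrac14a(r)+C'e(r)/\sqrt r.\tag{7}$$

Let $R_\varepsilon$ be the set of $x$ for which $\limsup_{r\downarrow0}a(r)>\varepsilon$. For $x\in R_\varepsilon$ there are arbitrarily small $r$ with

$$a(\theta r)>\varepsilon\quad\text{and}\quad a(r)\le2a(\theta r).$$

Otherwise, for $r$ up to some $r_0$, the first inequality would imply $a(r)>2a(\theta r)$. Iterating this upwards from smaller and smaller radii would make $a$ unbounded on $[\theta r_0,r_0]$.

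For these $r$, inequality (7) gives $\omega(r)\le4C'e(r)$. Also $\omega(r)\ge\varepsilon\sqrt{\theta r}$, so $r^\alpha\le C_\varepsilon\omega(r)^{2\alpha}$. Since $(1-2\alpha)p=1$, we obtain

$$\varepsilon\sqrt{\theta r}\le\omega(r)\le C_\varepsilon'\,\mu(B(x,r)).$$

Thus $R_\varepsilon$ contains no Lebesgue point of $|\nabla^kh|^p$, and it lies in open sets $O\subset U$ with $\mu(O)$ arbitrarily small. By Besicovitch's theorem, $R_\varepsilon$ is covered by countably many of the above balls, contained in $O$ and with overlap bounded in terms of $n$. Adding the oscillations, we find that $h(R_\varepsilon)$ has outer measure at most $C_\varepsilon''\mu(O)$. It is therefore null, and $E_0=\bigcup_jR_{1/j}$. □

We say that a function $F$ *descends at rate $c$ at $x$* if there are points $u\ne x$, arbitrarily close to $x$, with $F(u)\le F(x)-c\|u-x\|$. When $F(x)$ is finite, this implies $\|x^*\|\ge c-\varepsilon$ for every $x^*\in\delta_F^\varepsilon F(x)$. Let $\Omega$ be the closed unit ball of $\mathbb R^n$.

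**LEMMA 8.** *Let $(2k-1)p<2n-1$. There is a continuous function $h\in W^{k,p}(\operatorname{int}\Omega)$ for which (2) fails at some point, with $G=h$, $g(s)=2s^2$ and some lower semicontinuous $f$. If $k=1$, there is also a continuous $G\in W^{1,p}(\operatorname{int}\Omega;\mathbb R^2)$ for which (2) fails at some point with $f=0$ and $g(s,t)=2s^2+t$.*

**PROOF:** We build a network which replaces one step of a random walk by a walk with steps $J$ times smaller, and repeat it at every scale. Choose an integer $J\ge2$ so large that, with $r=1/(4J^2)$,

$$2Jr^n\big(J^{-1}r^{-k}\big)^p=2\cdot4^{kp-n}J^{(2k-1)p-(2n-1)}<1.\tag{8}$$

*The network.* In the plane $\mathbb R^2\times\{0\}$ take the points

$$b_i=\frac1{2J}\big(i,(-1)^i\big)\quad(|i|\le J),\qquad a_l=\frac{b_{lJ}}{\|b_{lJ}\|}\quad(l=-1,0,1).$$

The triangles $b_{i-1}b_ib_{i+1}$, $|i|<J$, have disjoint interiors and inradius greater than $r$. Let $S_i$ be a similarity of $\mathbb R^n$ of ratio $r$ which preserves the plane and sends $0$ to the incentre of the $i$th triangle.

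Composing $S_i$ with a reflection if necessary, we can join $S_ia_l$ to $b_{i+l}$, $l=-1,0,1$, by three disjoint simple polygonal arcs. We take them to meet the sphere $S_i\partial\Omega$ radially and, apart from their ends, to lie in the open triangle and outside $S_i\Omega$. Let $\Gamma$ consist of all these arcs and the three segments $[a_l,b_{lJ}]$, oriented as follows:

$$a_0\to b_0,\qquad b_i\to S_ia_0,\qquad S_ia_{\pm1}\to b_{i\pm1},\qquad b_{\pm J}\to a_{\pm1}.$$

For a word $w=i_1\dots i_j$ of length $|w|=j\ge0$, write $S_w=S_{i_1}\cdots S_{i_j}$. Put

$$P=\Omega\setminus\bigcup_i\operatorname{int}S_i\Omega,\qquad E=\bigcap_j\bigcup_{|w|=j}S_w\Omega,\qquad T=E\cup\bigcup_wS_w\Gamma.$$

The sets $E$ and $T$ are compact, $T\cap\partial\Omega=\{a_{-1},a_0,a_1\}$, and $\Omega\setminus E=\bigcup_wS_wP$. Since $2Jr<1$, the set $E$ has zero length.

*The functions.* Let $q(s)=(1-s^2)/2$ and define affine mappings of $\mathbb R^2$ by

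$$A_i(s,t)=\Big(\frac{i+s}J,\ q\Big(\frac iJ\Big)+q'\Big(\frac iJ\Big)\frac sJ+rt\Big),\qquad|i|<J.$$

They have Lipschitz constant at most $1/J$ for the norm $\max(|s|,|t|/2)$. We construct $H=(h,\varphi):\Omega\to\mathbb R^2$ satisfying

$$H\circ S_i=A_i\circ H.\tag{9}$$

Begin with

$$H(a_0)=(0,1),\qquad H(a_{\pm1})=(\pm1,0),\qquad H(b_i)=\Big(\frac iJ,\ q\Big(\frac iJ\Big)+\frac{3r}2\Big).$$

Relation (9) then prescribes

$$H(S_ia_0)=\Big(\frac iJ,\ q\Big(\frac iJ\Big)+r\Big),\qquad H(S_ia_{\pm1})=\Big(\frac{i\pm1}J,\ q\Big(\frac{i\pm1}J\Big)+2r\Big).$$

So on each arc of $\Gamma$ the two end values of $h$ agree, while $\varphi$ is smaller at the final point than at the initial one.

Choose $h$ smooth near $\partial\Omega$ and equal to $l$ near $a_l$. Define it near each sphere $S_i\partial\Omega$ by (9), and make it constant near each arc of $\Gamma$. These prescriptions agree near the points where the sets meet, so $h$ extends smoothly to a neighbourhood of $P$.

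Choose $\varphi$ Lipschitz on $\partial\Omega$ with the prescribed values. Define it on the spheres $S_i\partial\Omega$ by (9), and make it affine in arc length on each arc. The arcs are polygonal and meet the spheres radially, so this function is Lipschitz. Extend it to a Lipschitz function on $P$.

Now (9) defines $H$ on $\Omega\setminus E$, with $h$ smooth and $\varphi$ locally Lipschitz. As the $A_i$ are contractions, $H$ is bounded, and its oscillation on $S_w\Omega\setminus E$ is $O(J^{-|w|})$. Hence $H$ extends continuously to $\Omega$.

On $S_wP$ with $|w|=j$, the derivatives of $h$ of orders $1,\dots,k$ are $O(J^{-j}r^{-jk})$. The union of these sets has measure $O((2Jr^n)^j)$, so by (8) the derivatives belong to $L^p$. Almost every line parallel to a coordinate axis misses $E$. Integration by parts along such lines shows that $h\in W^{k,p}$.

*Descent.* Put $f=\varphi+\Psi_T$. We claim that there is $c>0$ such that, for every real $y$, the function $f+yh$ descends at rate $c$ at every $x\in T\setminus\{a_{-1},a_1\}$. By (9), for each word $w$ there is a real $y_w$ with

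$$(\varphi+yh)\circ S_w=r^{|w|}(\varphi+y_wh)+\text{constant}.\tag{10}$$

If $x\notin E$, then $x$ lies on an arc of some $S_w\Gamma$ and is not its final point. This is because every final point other than $a_{\pm1}$ is the initial point of another such arc. By (10), $\varphi+yh$ decreases along this arc at the rate at which $\varphi$ decreases along the corresponding arc of $\Gamma$. There are finitely many such rates, and all are positive.

Suppose that $x\in E$. Each $A_i$ maps $\{|s|\le1,\ t\ge0\}$ into $\{|s|\le1,\ t\ge2r\}$, as its values at $(\pm1,0)$ show. Points of $E$ are limits of points $S_wa_0$, so $|h|\le1$ and $\varphi\ge2r$ on $E$. For any $j$, write $x=S_wx'$ with $|w|=j$ and $x'\in E$. Take $u=S_wa_l\in T$, with $l=\pm1$ chosen so that $ly_w=-|y_w|$. By (10),

$$(\varphi+yh)(u)-(\varphi+yh)(x)=r^j\big(-|y_w|-\varphi(x')-y_wh(x')\big)\le-2r^{j+1}\le-r\|u-x\|.$$

This proves the claim.

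The function $f+2h^2$ equals $2$ at $a_{\pm1}$, equals $1$ at $a_0$, and is less than $1$ at $b_0$. It therefore attains its minimum at an interior point $x_0$ of $\Omega$. At $x_0$, zero belongs to the left side of (2). By the claim it does not belong to the right side. This proves the first assertion.

*The case $k=1$.* We replace $\Psi_T$ by a continuous penalty. Define $\beta\in(0,1/2)$ by $r^\beta=1/J$, and put $\lambda=d(\cdot,E)^{\beta-1}$. On $S_wP$ the distance to $E$ is comparable to $r^{|w|}$, so $\lambda$ is comparable to $(Jr)^{-|w|}$. Hence $\lambda\in L^p(\Omega)$, and for some constant $C_0$ both $h$ and $\varphi$ have Lipschitz constant $C_0\lambda(x)$ near each $x\notin E$. Also $\lambda\ge1/2$ on $\Omega$.

Let $\pi(x)$ be the infimum of $\int\lambda\,ds$ over the rectifiable paths in $\Omega$ from $x$ to $T$. Using the segment to a nearest point of $E$ for the upper bound, we have

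$$\tfrac12d(x,T)\le\pi(x)\le\beta^{-1}d(x,E)^\beta.$$

Off $E$, the function $\pi$ is locally Lipschitz with $|\nabla\pi|\le\lambda$ almost everywhere. So $\pi$ is continuous, and as before $\varphi,\pi\in W^{1,p}$. By following nearly optimal paths, we see that $\pi$ descends at rate $\lambda(x)/2$ at each $x\in\operatorname{int}\Omega\setminus T$.

Put $G=(h,\varphi+\Lambda\pi)$ and $R=4\max|h|+1$, where $\Lambda\ge2C_0(1+R)+4c$. For $|y|\le R$, the function $\varphi+\Lambda\pi+yh$ descends at rate $c$ at every interior point of $\Omega$. On $T$ this is the claim, and off $T$ it follows from the choice of $\Lambda$.

Let $g(s,t)=2s^2+t$. The compact set $\{x\in\partial\Omega:g(H(x))\le g(H(b_0))\}$ misses $T$. After increasing $\Lambda$, we therefore have $g\circ G>g(G(b_0))$ on $\partial\Omega$. So $g\circ G$ attains its minimum at an interior point $x_0$, and $0\in\partial_F(g\circ G)(x_0)$.

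On the other hand $\partial_Fg(G(x_0))=\{(4h(x_0),1)\}$. For all $y^*$ near this vector, $y^*\circ G$ descends at rate $c/2$ throughout $\operatorname{int}\Omega$. Hence (2) fails with $f=0$. □

**THEOREM 9.** *Let $n\ge2$, $k\ge1$ and $1\le p<\infty$. The properties of Theorem 5 hold for every continuous mapping of class $W^{k,p}_{\rm loc}$ from an open subset of $\mathbb R^n$ into a finite dimensional space if and only if*

$$(2k-1)p\ge2n-1.$$

*For $k=1$, the condition $p\ge2n-1$ remains necessary when (2) is required only for $f=0$.*

**PROOF:** For sufficiency, apply Corollary 6 with the Borel set $E_0$ of Lemma 7 and with $E_1$ its complement. Necessity is Lemma 8. □

**REMARK.** The validity of (2) for a given mapping is not determined by its Hölder exponent. The function $h$ of Lemma 8 has oscillation $O(J^{-j})$ on balls of radius $r^j$. It is therefore Hölder of exponent $\beta$, which is as close to $1/2$ as we wish. Yet (2) holds for $|x_1|^{1/100}$ and for every continuous function of class $W^{n,1}$. Note also that we have proved the necessity of non-diffusiveness only in finite dimensions, and only for the validity of (2) with all lower semicontinuous $f$.
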